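\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Recovering fractional Brownian motion from some of its Ornstein-Uhlenbeck iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $X^{(p)}$ be the process obtained by applying the Ornstein-Uhlenbeck operators with rates $\lambda_1,\dots,\lambda_p$ to a fractional Brownian motion with Hurst parameter $H\in(0,1)$. We ask for which sets $\Lambda$ the values $X^{(p)}_t$, $p\in\Lambda$, at one instant determine all the past increments of the fractional Brownian motion. If $\lambda_n=\lambda n^{\alpha}$ with $|\alpha|<1$, or if only $\lambda_n\asymp n^{\alpha}$ with $0\le\alpha<1$, we prove that this happens exactly when
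\[
I(\Lambda)=\sum_{n\ge1}\frac{1}{n^{2}\lambda_n}\exp\Big(\sum_{p\in\Lambda,\ p\le n}\frac2p\Big)=\infty .
\]
The critical density of $\Lambda$ is therefore $(1+\alpha)/2$. For the same rates we find all the subfamilies of iterates that form a Markov process. For $\lambda_n=\lambda n^{\alpha}$, $|\alpha|<1$, we also prove that the conditional variance of a fixed omitted iterate $X^{(q)}_t$ has order $I(\Lambda)^{-2(q-H)}$, uniformly in $\Lambda$.
\end{abstract}

AMS: 60G22, 60G25, 30B60

\section{Introduction}

All the processes in this work are built from one fractional Brownian motion $\{B_H(t)\}_{t\in\mathbb R}$ with $H\in(0,1)$. This is the continuous centered Gaussian process with $B_H(0)=0$ and $\mathbb E(B_H(t)-B_H(u))^2=|t-u|^{2H}$.

\begin{definition}
The Ornstein-Uhlenbeck operator with rate $\lambda>0$ acts on continuous paths of polynomial growth by
\[
T_\lambda(y)(t)=\int_{-\infty}^t e^{-\lambda(t-u)}dy(u)=y(t)-\lambda\int_0^\infty e^{-\lambda u}y(t-u)\,du .
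\]
\end{definition}

The process $T_\lambda(B_H)$ is the fractional Ornstein-Uhlenbeck process (Cheridito et al, 2003). Compositions of these operators were studied in (Arratia et al, 2016). Applied to $B_H$ they give the FOU$(p)$ processes of (Kalemkerian, 2017). That paper shows that, for $H>1/2$, the long memory of the first iterate disappears from the second iterate on. Later papers treat the estimation of the parameters (Kalemkerian, 2020, 2022).

The cancellation of memory occurs because every stage is driven by the same noise. It is then natural to ask how much of that noise the iterates retain. Fix rates $\lambda_1,\lambda_2,\dots$ and an instant $t$, and observe at that instant the iterates whose orders lie in a set $\Lambda$. Can the past of $B_H$ be recovered? How well can an omitted iterate be predicted? Do the observed iterates form a Markov process, like the continuum of Ornstein-Uhlenbeck processes of (Carmona \& Coutin, 1998)? For rates such as $\lambda_n=\lambda n^\alpha$, $|\alpha|<1$, we show that the series $I(\Lambda)$ answers the three questions.

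The closest earlier result is the following theorem of (Fuchs, 1946). If $a_k>0$ and $\inf(a_{k+1}-a_k)>0$, then $\{t^{a_k}e^{-t}\}$ is complete in $L^2(0,\infty)$ if and only if $\int_1^\infty r^{-2}\exp(2\sum_{a_k<r}1/a_k)\,dr=\infty$. After an inversion of the frequency variable, it settles our first question when $H=1/2$ and all the rates are equal. Its extensions in (Malliavin, 1955), (Anderson \& Binmore, 1971) and (Horv\'ath, 2010) change the weight $e^{-t}$, but they still concern the powers of one variable. When the rates differ, the powers are replaced by the products $\prod_{n\le p}(1+\lambda_ns)^{-1}$. The problem no longer reduces to a Mellin transform, and the critical density changes. We do not know of an earlier criterion for these systems in the range considered here.

From Fuchs's method we take the product in Lemma 1 and the use of a Poisson integral as a multiplier. We combine them with a local interpolation in the order $p$, and with a Newton series summed by blocks that depend on the frequency. For irregular rates we use the exchange argument of (Smith, 1978).

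Section 2 contains the statements, and section 3 applies them to particular rates. The proofs are in section 4 and the conclusions in section 5.

\section{Definitions and properties}

\begin{definition}
Given positive rates $\lambda_1,\lambda_2,\dots$, not necessarily different, the iterate of order $p\in\mathbb N=\{1,2,\dots\}$ is $X^{(p)}=T_{\lambda_p}\circ\dots\circ T_{\lambda_1}(B_H)$. For $\Lambda\subset\mathbb N$ we put
\[
\psi(r)=\exp\Big(\sum_{p\in\Lambda,\ p\le r}\frac2p\Big),\qquad I(\Lambda)=\sum_{n\ge1}\frac{\psi(n)}{n^2\lambda_n}.
\]
\end{definition}

\begin{notation}
$\mathcal F_t$ and $\mathcal G_t$ are the completed $\sigma$-fields generated by $\{B_H(u)-B_H(t):u\le t\}$ and by $\{X^{(p)}_t:p\in\Lambda\}$. We write $v_q(\Lambda)=\mathbb V(X^{(q)}_t\mid\mathcal G_t)$, a number that does not depend on $t$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.
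\end{notation}

\begin{definition}
The rates are \emph{regular} if $\lambda_n=e^{\ell(n)}$, where $\ell$ is holomorphic on $\Re z>0$, real on $(0,\infty)$, and
\[
a:=\sup_{\Re z>0}|z\ell'(z)|<1 .
\]
They are \emph{admissible} if they are regular, or if $\lambda_n\asymp\lambda_n^*$ for a nondecreasing regular sequence $\lambda^*$.
\end{definition}

\begin{remark}
For $|\alpha|<1$ the rates $\lambda n^\alpha$ are regular, and so are $(n+b)^\alpha\log^\gamma(n+b)$ when $b$ is large. Every sequence with $\lambda_n\asymp n^\alpha$, $0\le\alpha<1$, is admissible. This includes every sequence in a compact subset of $(0,\infty)$.
\end{remark}

We first translate the problem into one of approximation. Put
\[
\mu_n=1/\lambda_n,\qquad \varphi_p(s)=\prod_{n\le p}\frac1{s+\mu_n},\qquad \|f\|_H^2=\int_{\mathbb R}|f(i\xi)|^2|\xi|^{2H-1}d\xi .
\]
The spectral representation sends $B_H(t)$ to $e^{itx}-1$ in $L^2(c_H|x|^{-1-2H}dx)$, where $c_H=\Gamma(2H+1)\sin(\pi H)/2\pi$. The operator $T_\lambda$ annihilates constants and multiplies $e^{itx}$ by $ix/(\lambda+ix)$. In the variable $s=1/(ix)$ we obtain an isometry, for the norm $\sqrt{c_H}\|\cdot\|_H$, with
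\begin{equation}\label{iso}
B_H(t)\longmapsto e^{t/s}-1,\qquad X^{(p)}_t\longmapsto \mu_1\cdots\mu_p\,e^{t/s}\varphi_p(s).
\end{equation}
Let $\mathbf H^r$ be the Hardy spaces of the right half-plane, and let $\mathcal P=\{f:s^{H-1/2}f\in\mathbf H^2\}$, with the norm $\|\cdot\|_H$.

\begin{proposition}
For admissible rates and every $k\ge1$, each of the families
\[
\{\varphi_p:p\ge k\},\qquad\{e^{t/s}\varphi_k:t\le0\},\qquad\{e^{t/s}-1:t\le0\}
\]
spans a dense subspace of $\mathcal P$.
\end{proposition}

Thus $\mathcal P$ represents the past of $B_H$. For $q\notin\Lambda$, let $\mathcal Q$ be the set of finite sums $Q=\varphi_q+\sum_{p\in\Lambda}c_p\varphi_p$ with real coefficients. By (\ref{iso}),
\begin{equation}\label{vq}
v_q(\Lambda)=c_H(\mu_1\cdots\mu_q)^2\inf_{Q\in\mathcal Q}\|Q\|_H^2 .
\end{equation}
We also need an auxiliary quantity. If $\check Q$ is the inverse Laplace transform of $Q$, put
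\[
D_H(\mu,q,\Lambda)=\inf_{Q\in\mathcal Q}\int_0^\infty\check Q(t)^2\,t^{1-2H}dt .
\]

\begin{theorem}
Suppose that the rates are regular, and let $q\ge1$. There are $c,C>0$, depending only on the rates, $H$ and $q$, such that for every finite or infinite $\Lambda\subset\mathbb N\setminus\{q\}$,
\[
c\,I(\Lambda)^{-2(q-H)}\le v_q(\Lambda)\le C\,I(\Lambda)^{-2(q-H)} .
\]
The same bounds hold for $D_H(\mu,q,\Lambda)$. Both bounds are read as $0$ when $I(\Lambda)=\infty$.
\end{theorem}

The next comparison lets us pass to rates that have no smoothness.

\begin{proposition}
Let $\mu$ and $\nu$ be positive sequences with $\mu_n=\nu_n$ for $n\le q$ and $\mu_n\le\nu_n$ for $n>q$. Suppose that one of them is nonincreasing on $\{n>q\}$. Then $D_H(\nu,q,\Lambda)\le D_H(\mu,q,\Lambda)$ for every $\Lambda\subset\{q+1,q+2,\dots\}$.
\end{proposition}

\begin{theorem}
For admissible rates, $\mathcal G_t=\mathcal F_t$ if and only if $I(\Lambda)=\infty$. Moreover, if $I(\Lambda)<\infty$ then $v_q(\Lambda)>0$ for every $q\notin\Lambda$.
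\end{theorem}

So either the whole past is determined or no omitted iterate is, and $H$ has no influence on which case occurs.

\begin{theorem}
For admissible rates and $\Lambda\ne\emptyset$, the process $t\mapsto(X^{(p)}_t)_{p\in\Lambda}$ is Markov if and only if either $I(\Lambda)=\infty$, or $H=1/2$ and $\Lambda=\{1,\dots,N\}$ for some $N$.
\end{theorem}

\begin{remark}
We cannot allow $a=1$ in Definition 3, because $\lambda_n=1/n$ gives $I(\emptyset)=\infty$. For these rates $\check\varphi_p(t)=e^{-t}(1-e^{-t})^{p-1}/(p-1)!$, and the case $H=1/2$ is a M\"untz problem on a bounded interval.
\end{remark}

\section{Applications to particular rates}

\subsection{Rates in a compact interval}

Let the $\lambda_n$ be arbitrary in a compact subset of $(0,\infty)$. For $\Lambda=k\mathbb N$ we have $\psi(n)\asymp n^{2/k}$. Hence the iterates of even order determine the past and form a Markov process, while those of order $3,6,9,\dots$ have neither property. Any set of orders with $\sum1/p<\infty$ may be added or removed without changing the convergence of $I(\Lambda)$. In particular, for $H>1/2$ the present value of the long memory process $X^{(1)}$ is a function of the present values of the short memory processes $X^{(2)},X^{(4)},\dots$

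\subsection{Rates given by a power}

Let $\lambda_n=\lambda n^\alpha$ with $|\alpha|<1$. If $\Lambda$ has density $d$, then $\psi(n)=n^{2d+o(1)}$. The past is determined when $d>(1+\alpha)/2$, and it is not when $d<(1+\alpha)/2$. The multiples of $k$ suffice exactly when $k\le2/(1+\alpha)$. For example, with $\lambda_n=n^{-1/2}$ every fourth iterate is enough, and every fifth is not. Theorem 1 also gives the error made with finitely many iterates, shown in Table 1.

\begin{center}
Table 1. Prediction of $X^{(1)}_t$ from $\Lambda=\{k,2k,\dots,Nk\}$, for $k\ge2$ and $N\to\infty$.

\medskip
\fbox{$\begin{array}{c|cc}
\delta=2/k-1-\alpha & \text{Order of }I(\Lambda) & \text{Order of }v_1(\Lambda)\\ \hline
\delta>0 & N^{\delta} & N^{-2\delta(1-H)}\\
\delta=0 & \log N & (\log N)^{-2(1-H)}\\
\delta<0 & 1 & 1
\end{array}$}
\end{center}

\section{Proofs}

By stationarity we observe at time $0$. A variable of a Gaussian space is measurable with respect to a subfamily exactly when it lies in the closed linear span of that subfamily. The standard facts on Hardy spaces that we use are in (Garnett, 1981) and (Dym \& McKean, 1976).

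\begin{proof}[Proof of Proposition 1]
The function $O(s)=s^{H-1/2}\varphi_k(s)$ is outer in $\mathbf H^2$. For $t\le0$ and $\Re s>0$ we have $|e^{t/s}|\le1$ and $|e^{t/s}-1|\le|t/s|$. So the three families lie in $\mathcal P$. For $f\in\mathcal P$ put $F=s^{H-1/2}f$ and
\[
\Phi(\zeta)=\int_{\mathbb R}\frac{O(i\xi)\overline{F(i\xi)}}{i\xi+\zeta}\,d\xi,\qquad\Re\zeta>0 .
\]
If $\Phi\equiv0$, uniqueness of the Laplace transform gives $F\perp e^{-us}O$ for all $u\ge0$. Then $F=0$, since $O$ is outer. It is therefore enough to show that $\Phi\equiv0$ when $f$ is orthogonal to one of the families.

For the first family, $\Phi$ vanishes at the points $\mu_n$, $n>k$, with their multiplicities. Since $O\in L^{2+\eta}(i\mathbb R)$ for small $\eta>0$, we have $O\overline F\in L^r$ and $\Phi\in\mathbf H^r$ for some $r>1$. Admissible rates satisfy $cn^{-a}\le\mu_n\le Cn^a$ with $a<1$, so $\sum\mu_n/(1+\mu_n^2)=\infty$. The Blaschke condition fails, and $\Phi\equiv0$.

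For the other two families we use
\[
\frac1{\zeta^2}\int_0^\infty e^{-u/\zeta}(1-e^{-u/s})\,du=\frac1{s+\zeta},\qquad\zeta>0 .
\]
It shows that $f\perp\varphi_k/(s+\zeta)$ for all $\zeta>0$. This is immediate for the second family. For the third we take $k=1$ and use partial fractions.
\end{proof}

From here to the proof of Theorem 1 the rates are regular, $\Lambda$ is finite, $q\notin\Lambda$ and $I=I(\Lambda)$. Constants never depend on $\Lambda$, $s$ or $z$. We write
\[
z=x+iy\ \ (x>0),\qquad\rho=1+|z|,\qquad\mu(z)=e^{-\ell(z)} .
\]
Integrating $\ell'$ along arcs and along the real axis gives
\begin{equation}\label{mu}
|\arg\mu(z)|\le a\pi/2,\qquad|\mu(z)|\asymp\mu(|z|),\qquad\mu(t)\le\mu(r)\max(r/t,t/r)^a\quad(r,t>0).
\end{equation}
We call $f$ \emph{doubling} if $f(r)\asymp f(t)$ for $1\le r\le t\le2r$. The functions $\psi$ and $\varepsilon(r)=\psi(r)\mu(r)/r$ are doubling, and $1\le\psi(r)\le e^2r^2$ for $r\ge1$. With $R(r)=\int_r^\infty\varepsilon(t)\,dt/t$ it follows that
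\[
R(1)\asymp I,\qquad\varepsilon(r)\le CR(r)\le CI\qquad(r\ge1).
\]
We use Stirling's formula in the form
\begin{equation}\label{stirling}
|\Gamma(z+1)|=\rho^{x+1/2}e^{-\pi|y|/2+O(1+x)} .
\end{equation}
The first lemma is due to Fuchs. We include a proof because we need uniformity in $\Lambda$.

\begin{lemma}
The product $\Pi(z)=\prod_{p\in\Lambda}\frac{p-z}{p+z}e^{2z/p}$ satisfies $|\Pi(z)|\le(C\psi(\rho))^x$. If $\operatorname{dist}(z,\Lambda)\ge\delta>0$, then $|\Pi(z)|\ge(c_\delta\psi(\rho))^x$.
\end{lemma}

\begin{proof}
We have $\log|\Pi(z)|=\sum_{p\in\Lambda}(2x/p-b_p)$, where
\[
b_p=\frac12\log\Big(1+\frac{4px}{|p-z|^2}\Big)=\operatorname{artanh}\frac{2px}{p^2+|z|^2}\ge0 .
\]
For $p>2\rho$ we have $b_p=2x/p+O(x\rho^2/p^3)$. Hence $\log|\Pi(z)|=x\log\psi(2\rho)+O(x)-\Sigma$, where $\Sigma$ is the sum of $b_p$ over $p\in\Lambda$, $p\le2\rho$. It remains to show that $\Sigma\le C_\delta x$ under the distance condition.

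If $|z|\le2$, there are at most six terms, each at most $12x/\delta^2$. If $|z|>2$ and $x\le|y|$, each term is at most $Cx/\rho$. In the remaining case $\rho\le Cx$, and
\[
\Sigma\le\log(1+8\rho^2/\delta^2)+\sum_{k\ge1}\log(1+8\rho^2/k^2)\le C_\delta\rho .\qedhere
\]
\end{proof}

\begin{lemma}
Let $0\le w\le K$ on $[1,\infty)$, with $\int_1^\infty w(t)\,dt/t<\infty$, and put $P(z)=\int_1^\infty\frac{zt\,w(t)}{t^2+z^2}\,dt$. Then $P$ is holomorphic for $x>0$, and
\begin{enumerate}
\item $\Re P(z)\le x\int_\rho^\infty w(t)\,dt/t+CKx+\pi\rho\sup\{w(t):t\ge1,\ \rho/3\le t\le2\rho\}$.
\item $\Re P(z)\ge c_\beta\,\rho\inf_{[\rho,2\rho]}w$ when $x\ge\beta>0$.
\item $P(q)=q\int_1^\infty w(t)\,dt/t+O(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Re P(z)=\int_1^\infty k(t)\,t\,w(t)\,dt$, where $k(t)=\frac x2(|z+it|^{-2}+|z-it|^{-2})$ and $\int_0^\infty k=\pi/2$. For $t\le|z|/2$ we have $k(t)\le4x/|z|^2$, and for $t\ge2\rho$ we have $k(t)\le xt^{-2}(1+C\rho/t)$. The other $t\ge1$ lie in $[\rho/3,2\rho]$. This gives item 1. On $[\rho,\rho+x]$ we have $k(t)\ge x/(2(1+3x)^2)$, which gives item 2. Item 3 follows from $|qt/(t^2+q^2)-q/t|\le q^3/t^3$.
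\end{proof}

The next lemma interpolates a sum using only the values of the summand in a bounded region. Let $\Omega(m,M)=\{z:x>0,\ m<|z|<M\}$.

\begin{lemma}
Let $0\le m<M$ and $M\ge1$. Let $L$ be holomorphic on $\Omega(m/2,10M)$ with $|L'(u)|\le K/|u|$. There is a holomorphic $S$ on $\Omega(m,M)$ such that, wherever the terms are defined,
\[
S(z+1)-S(z)=L(z+1),\qquad\Big|S(z)-S(z')-\int_{z'+1/2}^{z+1/2}L(u)\,du\Big|\le CK,
\]
with $C$ absolute. The map $L\mapsto S(z)-S(z')$ is linear, preserves holomorphic dependence on a parameter, and commutes with differentiation in that parameter.
\end{lemma}

\begin{proof}
On $\Omega(m,4M)$ put $f(z)=L(z+1)-\int_{1/2}^{3/2}L(z+t)\,dt$. At $u=z+t$, Cauchy's estimate on the disc of radius $\frac12\Re u$ gives $|L''(u)|\le4K/(\Re u)^2$. Therefore $|f(z)|\le CK/(1+x)^2$.

For $z\in\Omega(m,M)$ choose $b\in[2M,2M+1]$ with $b-x\notin\mathbb Z$. Let $\gamma_b$ be the polygonal path through $2M-2iM$, $b-2iM$, $b+2iM$, $2M+2iM$, and put
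\[
E(z)=\frac1{2i}\int_{\gamma_b}f(u)\cot\pi(u-z)\,du-\sum_{0\le k<b-x}f(z+k).
\]
By the residue theorem $E(z)$ does not depend on $b$. So $E$ is holomorphic and $E(z+1)-E(z)=f(z)$. If we choose $b-x\in\frac12+\mathbb Z$, the cotangent is bounded on $\gamma_b$, and we get $|E|\le CK$. Take $S(z)=\mathcal L(z+1/2)+E(z)$, where $\mathcal L$ is a primitive of $L$. The last assertion of the lemma follows from these formulas.
\end{proof}

\begin{lemma}
There is $Q\in\mathcal Q$ such that, for both $\beta=H/2$ and $\beta=(1+H)/2$,
\[
|Q(s)|+|sQ'(s)|\le CI^{-q}(I/|s|)^\beta,\qquad s\in i\mathbb R\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
Let $N=3+\max(\Lambda\cup\{q\})$.

\emph{Step 1: interpolation of $\varphi_p(s)$ in $p$.} By (\ref{mu}), $\Re(s+\mu(u))\ge c|\mu(u)|$ and $|s+\mu(u)|\asymp|s|+|\mu(u)|$. Hence $L(u)=\log(s+\mu(u))$ satisfies $|L'(u)|\le C/|u|$. Apply Lemma 3 with $m=0$ and $M=2N$, and put $\varphi_z(s)=\exp(S(1)-S(z)-L(1))$. This agrees with $\varphi_p(s)$ at the integers, and
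\[
\log\varphi_z(s)=-\int_{1/2}^{z+1/2}L(u)\,du+O(1).
\]
We integrate first vertically and then horizontally. Put $\theta=\mu(\rho)/(|s|+\mu(\rho))$. On the whole path $|u|\le\rho$, so $|\mu(u)|\ge c\mu(\rho)|u|/\rho$.

At $u=1/2+iv$, the inequality $|\arg\zeta|\le\pi/2-\Re\zeta/|\zeta|$ gives $|\Im L(u)|\le\pi/2-c\theta|v|/\rho$. At $u=1/2+t+iy$, with $0<t\le x$, we have $|u|\ge t\rho/(3x)$, and so $|s+\mu(u)|\ge c(|s|+\mu(\rho))t/x$. Since $y^2/\rho\ge\rho-2-x$, we obtain
\[
|\varphi_z(s)|\le C^{1+x}(|s|+\mu(\rho))^{-x}e^{\pi|y|/2-c\rho\theta}.
\]
Suppose that $x'=x-\beta>0$. Then $(|s|+\mu(\rho))^{-x}\le|s|^{-\beta}(\theta/\mu(\rho))^{x'}$ and $\theta^{x'}e^{-c\rho\theta}\le(x'/(c\rho))^{x'}$. With (\ref{stirling}) this gives
\begin{equation}\label{phi}
|\Gamma(z+1)\varphi_z(s)|\le C^{1+x}\rho^{3/2}|s|^{-\beta}\big(x'/\mu(\rho)\big)^{x'} .
\end{equation}
The function $s\partial_sL=s/(s+\mu(u))$ is bounded, and its derivative in $u$ is $O(1/|u|)$. So Lemma 3 also gives
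\begin{equation}\label{dphi}
|s\partial_s\varphi_z(s)|\le C\rho\,|\varphi_z(s)| .
\end{equation}

\emph{Step 2: the kernel.} Let $w(r)=\varepsilon(r)/R(r)$, which equals $-rR'(r)/R(r)$ almost everywhere. It is bounded by a constant $K$, so $R$ and $w$ are doubling. For $r\ge N$ the function $\psi$ is constant, and (\ref{mu}) gives $w(r)\ge1-a$.

Let $P$ be given by Lemma 2 for $w\mathbf 1_{[1,2N]}$, and put $\Theta(z)=R(2N)^ze^{P(z)}$. Since $\int_r^{2N}w\,dt/t=\log(R(r)/R(2N))$, we have
\begin{equation}\label{theta}
|\Theta(z)|\le(CR(\rho))^xe^{C\rho w(\rho)}\quad(\rho\le2N),\qquad\Theta(q)\asymp I^q .
\end{equation}
For a constant $A$ to be chosen, define
\[
\mathcal K(z)=\frac{\Gamma(z+1)\Theta(z)e^{-Az}}{(1+z)^5\,\Pi(z)} .
\]
This function is real on the real axis, and its poles in $x>0$ are simple and lie in $\Lambda$. Also $|\mathcal K(q)|\ge ce^{-Aq}I^q$.

\emph{Step 3: the contour.} Put
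\[
\kappa(y)=\frac{1-\beta}{4K}\int_{1+|y|}^{2+2|y|}w(t)\,dt,\qquad U=\{z:|y|<N,\ \beta+\kappa(y)<x<N\}.
\]
The function $\kappa$ is $1$-Lipschitz and $\kappa(y)\le(1-\beta)(1+|y|)/4$. So $U$ contains $\Lambda\cup\{q\}$, at distance at least $(1-\beta)/2$ from $\partial U$, and $\int_{\partial U}\rho^{-2}|dz|\le C$.

On $\partial U$ we have $x'\asymp\rho w(\rho)$. On the left side this holds because $\rho\asymp1+|y|$ and $w$ is doubling. On the other sides $N\le\rho\le2N$, $w(\rho)\asymp1$ and $x'\asymp N$. Now use (\ref{phi}), (\ref{theta}), Lemma 1 and the identity $\mu(\rho)\psi(\rho)/R(\rho)=\rho w(\rho)$. On $\partial U$ they give
\[
|\mathcal K(z)\varphi_z(s)|\le C^{1+x}e^{-Ax}\rho^{-7/2}\Big(\frac{R(\rho)}{\psi(\rho)|s|}\Big)^{\beta}\Big(\frac{x'}{\rho w(\rho)}\Big)^{x'}e^{C\rho w(\rho)}\le C\rho^{-7/2}\Big(\frac I{|s|}\Big)^\beta,
\]
once $A$ is fixed large enough for both values of $\beta$. By the residue theorem,
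\[
Q(s):=\frac1{2\pi i\,\mathcal K(q)}\int_{\partial U}\frac{\mathcal K(z)\varphi_z(s)}{z-q}\,dz=\varphi_q(s)+\sum_{p\in\Lambda}\frac{\operatorname{Res}_p\mathcal K}{(p-q)\mathcal K(q)}\,\varphi_p(s).
\]
The coefficients depend neither on $s$ nor on $\beta$. The preceding estimate and (\ref{dphi}) finish the proof.
\end{proof}

\begin{lemma}
There is an entire function $F$, real on the real axis, such that
\begin{equation}\label{F}
|F(s)|+|sF'(s)|\le CI^{-1}\min(1,I/|s|)^{1-H/2},\qquad\Re s\ge0,
\end{equation}
and $\big|\int_{\mathbb R}Q(i\xi)F(-i\xi)\,d\xi\big|\ge cI^{-q}$ for every $Q\in\mathcal Q$.
\end{lemma}

\begin{proof}
Let $\beta=H/2$. This time we take $w=\varepsilon/I$. It is doubling, it is bounded by a constant $K$, and $\int_1^\infty w\,dt/t\le C$. With $P$ from Lemma 2, define
\[
g(z)=\frac{\Pi(z)I^{-z}e^{-A(P(z)+z)}}{(1+z)^5},\qquad W_p(s)=\prod_{n<p}(\mu_n-s),\qquad F(s)=\sum_{p\ge1}\frac{g(p)}{p!}W_p(s).
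\]
Then $g$ vanishes on $\Lambda$. By Lemmas 1 and 2, $|g(q)|\ge c_AI^{-q}$ and
\begin{equation}\label{g}
|g(z)|\le C\rho^{-5}\big(Ce^{-A}\psi(\rho)/I\big)^xe^{-cA\rho w(\rho)},\qquad x\ge\beta,
\end{equation}
where $c$ and $C$ do not depend on $A$. Given $s$, put
\[
\tau(r)=\frac{|s|\psi(r)}{Ir}=\frac{|s|w(r)}{\mu(r)} .
\]
This function is doubling and $\tau(r)\le e^2r|s|/I$. Call $p$ \emph{light} if $\tau(p)\le\tau_0$, and \emph{heavy} otherwise. We will fix first $\tau_0\ge1$ and then $A$.

\emph{Step 1: light terms.} By (\ref{mu}), $\prod_{n<p}(|s|+\mu_n)\le e^p(|s|+\mu_p)^{p-1}$. Therefore
\[
\frac{|g(p)|}{p!}\big(|W_p(s)|+|sW_p'(s)|\big)\le Cp\,(Ce^{-A})^p\,\frac{\psi(p)}{Ip}\,\big(\tau(p)+w(p)\big)^{p-1}.
\]
If $p$ is light and $A$ is large in terms of $\tau_0$, this is at most $Cp\,2^{-p}\min(p/I,\tau_0/|s|)$. So the sum of the light terms satisfies (\ref{F}). Since $\Lambda$ is finite, all large $p$ are light, uniformly for bounded $s$. The series thus converges locally uniformly and $F$ is entire.

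\emph{Step 2: heavy terms.} These may be very large, and we use their cancellation. Let $\Re s\ge0$ and let $\{j,\dots,k\}$ be a maximal block of heavy indices. For $u\in\Omega(\beta j/4,20k)$ there is a $p$ in the block with $|u|\asymp p$. Hence $|\mu(u)/s|\le Cw(p)/\tau(p)\le CK/\tau_0$. Fix $\tau_0$ so that this is at most $1/4$.

For $|\zeta-s|\le|s|/2$, the function $L(u)=\log(1-\mu(u)/\zeta)$ satisfies $|L(u)|\le4|\mu(u)/s|$ and $|L'(u)|\le1/|u|$ in that region. Apply Lemma 3 with $m=\beta j/2$ and $M=2k$, and put
\[
V(z,\zeta)=\exp\big(S(z)-S(j)-L(z)+L(j)\big)\prod_{n<j}(1-\mu_n/\zeta).
\]
Then $W_p(\zeta)=(-\zeta)^{p-1}V(p,\zeta)$ for $j\le p\le k$. Let $U=\{z:x>\beta,\ j-1/2<|z|<k+1/2\}$, where the lower bound on $|z|$ is omitted if $j=1$. By the residue theorem,
\begin{equation}\label{block}
\sum_{p=j}^k\frac{g(p)}{p!}W_p(\zeta)=-\frac1{2i}\int_{\partial U}J(z,\zeta)\,dz,\qquad J(z,\zeta)=\frac{g(z)\,\zeta^{z-1}V(z,\zeta)}{\Gamma(z+1)\sin\pi z},
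\end{equation}
with the principal branch of the power.

Let $z\in\partial U$. Then $\rho$ is comparable to an index of the block, so $\tau(\rho)\ge c$. In Lemma 3 we integrate from $j+1/2\le2\rho$ to $|z+1/2|$ along the real axis, and then along an arc. As $a<1$, both $\int_0^{2\rho}\mu$ and $\sum_{n<j}\mu_n$ are at most $C\rho\mu(\rho)$. Consequently
\[
|V(z,\zeta)|\le Ce^{C\rho\mu(\rho)/|s|}\le Ce^{C\rho w(\rho)} .
\]
Also $|\sin\pi z|\ge ce^{\pi|y|}$. If $|\zeta-s|\le|s|/(2\rho)$, then $|\zeta^{z-1}|\le C|s|^{x-1}e^{\pi|y|/2}$. For such $\zeta$, (\ref{stirling}) and (\ref{g}) give
\[
|J(z,\zeta)|\le C\rho^{-5}|s|^{-1}\big(Ce^{-A}\tau(\rho)\big)^xe^{(C-cA)\rho w(\rho)} .
\]
On the straight parts of $\partial U$ we have $x=\beta$. On the arcs we have $\tau(\rho)\le C\tau_0$, because the neighbours of the block are light. Fixing $A$ large, we get on all of $\partial U$
\[
|J(z,\zeta)|\le C\rho^{-5}|s|^{-1}\tau(\rho)^\beta\le C\rho^{-4}I^{-1}\min(1,I/|s|)^{1-\beta}.
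\]
The second inequality uses $c\le\tau(\rho)\le e^2\rho|s|/I$. By Cauchy's estimate, $|s\,\partial_\zeta J(z,s)|$ satisfies the same bound with $\rho^{-3}$ in place of $\rho^{-4}$.

The contours of the different blocks consist of disjoint parts of the line $x=\beta$ and of arcs with distinct half-integer radii. The total integral of $\rho^{-3}$ over them is thus bounded by a constant. Summing (\ref{block}) and its derivative at $\zeta=s$ over the blocks proves (\ref{F}).

\emph{Step 3: duality.} By (\ref{F}) we may close the contour in the right half-plane:
\[
\frac1{2\pi}\int_{\mathbb R}\varphi_p(i\xi)F(-i\xi)\,d\xi=-\frac1{2\pi i}\oint\frac{F(s)}{W_{p+1}(s)}\,ds=\frac{g(p)}{p!}.
\]
Here the closed contour is positively oriented and surrounds $\mu_1,\dots,\mu_p$. The last equality holds because $W_n/W_{p+1}$ is a polynomial for $n>p$, is $O(s^{-2})$ for $n<p$, and equals $1/(\mu_p-s)$ for $n=p$. So the integral in the statement equals $2\pi g(q)/q!$ for every $Q\in\mathcal Q$.
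\end{proof}

\begin{proof}[Proof of Theorem 1]
As $N\to\infty$, $I(\Lambda\cap[1,N])$ increases to $I(\Lambda)$, and the two infima decrease to those for $\Lambda$. So we may assume that $\Lambda$ is finite.

Use Lemma 4 with $\beta=H/2$ for $|s|\le I$ and with $\beta=(1+H)/2$ for $|s|>I$. It gives a $Q\in\mathcal Q$ with $\|Q\|_H\le CI^{H-q}$. By Lemma 5, every $Q\in\mathcal Q$ satisfies
\[
cI^{-q}\le\|Q\|_H\Big(\int_{\mathbb R}|F(i\xi)|^2|\xi|^{1-2H}d\xi\Big)^{1/2}\le CI^{-H}\|Q\|_H .
\]
By (\ref{vq}), the bounds for $v_q(\Lambda)$ follow.

Suppose that $G\in L^2(\mathbb R)$ and $|G(\xi)|+|\xi G'(\xi)|\le|\xi|^{-\gamma}$, with $0<\gamma<1$. Splitting at $|\xi|=1/|t|$ and integrating by parts shows that its inverse Fourier transform is at most $C_\gamma|t|^{\gamma-1}$ in modulus. For the functions of Lemmas 4 and 5 this gives, when $t>0$,
\[
|\check Q(t)|\le CI^{1-q}\min\big\{(It)^{\frac{H-1}2},(It)^{\frac H2-1}\big\},\qquad|\check F(t)|\le C\min\big\{(It)^{-\frac H2},(It)^{-\frac{1+H}2}\big\}.
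\]
Hence $\int_0^\infty\check Q^2t^{1-2H}dt\le CI^{2H-2q}$ and $\int_0^\infty\check F^2t^{2H-1}dt\le CI^{-2H}$. The first inequality is the upper bound for $D_H$. The second gives the lower bound, by Lemma 5, Plancherel's theorem and the Cauchy-Schwarz inequality.
\end{proof}

The following rule of signs belongs to the classical theory of total positivity (Karlin, 1968).

\begin{lemma}
For any positive $\mu_1,\dots,\mu_N$, the number of zeros in $(0,\infty)$ of a nontrivial real combination $f=\sum_{p\le N}c_p\check\varphi_p$, counted with multiplicity, is at most the number of sign changes of $(c_p)$. Near $0$, $f$ has the sign of its first nonzero coefficient.
\end{lemma}

\begin{proof}
The second claim follows from $\check\varphi_p(t)\sim t^{p-1}/(p-1)!$. For the first we use induction on $N$, and we may assume that $(c_2,\dots,c_N)\ne0$. The function $f'+\mu_1f$ is the combination with coefficients $c_2,\dots,c_N$ for the sequence $\mu_2,\dots,\mu_N$. By Rolle's theorem, $f$ has at most one more zero than $f'+\mu_1f$. If $c_1$ creates no sign change, then $|e^{\mu_1t}f|$ increases near $0$. In that case $f'+\mu_1f$ also vanishes before the first zero of $f$, so it has at least as many zeros as $f$.
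\end{proof}

\begin{proof}[Proof of Proposition 2]
We may assume that $\Lambda=\{p_1<\dots<p_m\}$ is finite. We change $\mu$ into $\nu$ one entry at a time, over the indices $q<k\le p_m$. If $\mu$ is nonincreasing we go from the first index to the last, and otherwise from the last to the first. It is then enough to treat sequences that differ only at one index $k>q$, with $\nu_k\ge\mu_n$ for $k\le n\le p_m$. Since $D_H$ is a quotient of Gram determinants, it is continuous in $\nu_k$. So we may take these inequalities to be strict.

Write $\varphi^*_p$ for the functions built from $\nu$, and identify each function with its inverse Laplace transform. Let $d_j$ be the distance in $L^2(t^{1-2H}dt)$ from $\varphi_q=\varphi_q^*$ to
\[
\mathcal V_j=\operatorname{span}\{\varphi^*_{p_1},\dots,\varphi^*_{p_j},\varphi_{p_{j+1}},\dots,\varphi_{p_m}\}.
\]
We show that $d_j\le d_{j-1}$. Put $r=p_j$. If $r<k$ the two spaces coincide, so let $r\ge k$.

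Let $\tilde\varphi_n$ be built from $\tilde\mu=(\nu_1,\dots,\nu_r,\mu_k,\nu_{r+1},\dots,\nu_{p_m})$. Put $u_n=\varphi_n^*=\tilde\varphi_n$ for $n\le r$, and
\[
u_n=\varphi_{n-1}=(s+\nu_k)\tilde\varphi_n=\tilde\varphi_{n-1}+(\nu_k-\tilde\mu_n)\tilde\varphi_n,\qquad r<n\le p_m+1 .
\]
Here $\nu_k-\tilde\mu_n>0$. So if $\sum a_nu_n=\sum c_n\tilde\varphi_n$, then $c_n$ is a positive multiple of $a_n$ plus a nonnegative multiple of $a_{n+1}$. Thus $(c_n)$ has no more sign changes than $(a_n)$, and their last nonzero entries have the same sign. Lemma 6 now gives the following property.

\begin{quote}
If a nontrivial combination of $l+1$ of the $u_n$ vanishes at $l$ points of $(0,\infty)$, then these zeros are simple and there are no others. Its coefficients are nonzero and alternate, and near $0$ it has the sign of the first one.
\end{quote}

Let $Q\in\varphi_q+\mathcal V_{j-1}$ have minimal norm. It has at least $m$ sign changes. Otherwise the property would give an element of $\mathcal V_{j-1}$ with the same sign changes, and this element could not be orthogonal to $Q$. The property also shows that interpolation from $\mathcal V_j$ at $m$ points is always possible. Let $Q^*\in\varphi_q+\mathcal V_j$ vanish at the $m$ zeros of $Q$.

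The coefficient of $\varphi^*_{p_j}$ in $Q^*$ has sign $(-1)^j$. Now $Q-Q^*$ is a combination of the $m+1$ functions $\varphi^*_{p_1},\dots,\varphi^*_{p_j},\varphi_{p_j},\dots,\varphi_{p_m}$, and it vanishes at the same $m$ points. Its $j$-th coefficient has sign $(-1)^{j-1}$, so its first coefficient is positive. Hence $Q-Q^*$ and $Q^*$ have the same sign everywhere. This gives $|Q^*|\le|Q|$, and so $d_j\le d_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
We have $I(\mathbb N)=\infty$, so $I(\Lambda)<\infty$ implies that some order is omitted. For regular rates the result then follows from Theorem 1 and Proposition 1.

Now let $\mu_n\asymp\mu_n^*$, where $\mu^*$ is nonincreasing and the rates $1/\mu^*_n$ are regular. The convergence of $I(\Lambda)$ is not affected if we replace $\mu$ by a multiple of $\mu^*$, change finitely many elements of $\Lambda$, or translate $\Lambda$ by $\pm1$. Pitt's inequality states that $\int|\hat f|^2|\xi|^{-\gamma}d\xi\le C_\gamma\int|f|^2|t|^\gamma dt$ for $0\le\gamma<1$ (Beckner, 1995). It gives
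\[
\|Q\|_h^2\le C\int_0^\infty\check Q^2t^{1-2h}dt\quad(h\le1/2),\qquad\|Q\|_h^2\ge c\int_0^\infty\check Q^2t^{1-2h}dt\quad(h\ge1/2).
\]
Write $\Lambda_q=\Lambda\cap(q,\infty)$.

Suppose that $I(\Lambda)=\infty$, and let $q\ge2$ and $h=\min(H,1/2)$. Choose a positive multiple $\mu^-$ of $\mu^*$ with $\mu_n^-\le\mu_{n+1}$. Put $\tilde\mu_n=\mu_n^-$ for $n<q$ and $\tilde\mu_n=\mu_{n+1}$ for $n\ge q$. Then $\varphi_p=\chi\tilde\varphi_{p-1}$ for all $p\ge q$, with a fixed $\chi$ such that $|\chi(i\xi)|\asymp(1+|\xi|)^{-1}$. As $\|\chi f\|_H\le C\|f\|_h$, Pitt's inequality, Proposition 2 and Theorem 1 give
\[
v_q(\Lambda_q)\le CD_h(\tilde\mu,q-1,\Lambda_q-1)\le CD_h(\mu^-,q-1,\Lambda_q-1)=0 .
\]
By Proposition 1 with $k=2$, we get $\mathcal G_0=\mathcal F_0$.

Suppose that $I(\Lambda)<\infty$, and let $q\ge1$ and $h=\max(H,1/2)$. Choose a multiple $\mu^+$ of $\mu^*$ with $\mu_{n+1}^+\ge\mu_n$. Put $\tilde\mu_n=\mu_n^+$ for $n\le q+1$ and $\tilde\mu_n=\mu_{n-1}$ for $n>q+1$. Now $\tilde\varphi_{p+1}=\chi\varphi_p$ for $p\ge q$, with $\chi$ of the same size as before, and $\|\chi f\|_h\le C\|f\|_H$. The same three results give
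\begin{equation}\label{pos}
v_q(\Lambda_q)\ge cD_h(\tilde\mu,q+1,\Lambda_q+1)\ge cD_h(\mu^+,q+1,\Lambda_q+1)>0 .
\end{equation}
Finally, assume that $v_q(\Lambda)=0$ for some $q\notin\Lambda$. Then a nontrivial combination of $\varphi_1,\dots,\varphi_q$ lies in the closed span of $\{\varphi_p:p\in\Lambda_q\}$. Let $q'$ be the least index that occurs in it. This contradicts (\ref{pos}) for $q'$ and the set $\{q'+1,\dots,q\}\cup\Lambda_q$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By Proposition 1, the natural filtration of the process is $(\mathcal F_t)$. If $I(\Lambda)=\infty$, then $\mathcal G_t=\mathcal F_t$ and the process is Markov. If $H=1/2$, the first $N$ iterates form a Markov process, because they solve the linear system
\begin{equation}\label{sde}
dX^{(n)}_t=dX^{(n-1)}_t-\lambda_nX^{(n)}_tdt,\qquad X^{(0)}=B_{1/2}.
\end{equation}

Conversely, suppose that the process is Markov and that $I(\Lambda)<\infty$. Let $p\in\Lambda$. Then $\mathbb E(X_t^{(p)}\mid\mathcal F_0)$ is $\mathcal G_0$-measurable for all $t\ge0$. By Theorem 2 there is a nonzero $f\in\mathcal P$ orthogonal to $\{\varphi_n:n\in\Lambda\}$. It follows that $f\perp e^{t/s}\varphi_p$ for all $t\ge0$.

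Put $\gamma=H+1/2$, $G(\zeta)=\zeta^{-\gamma}f(1/\zeta)$ and $h(\zeta)=\zeta^{-\gamma}\varphi_p(1/\zeta)$. Both functions are in $\mathbf H^2$, since $F\mapsto\zeta^{-1}F(1/\zeta)$ is unitary on that space. The orthogonality reads
\[
\int_{\mathbb R}e^{-itx}\,\overline{h(ix)}\,G(ix)\,dx=0,\qquad t\ge0 .
\]
So $\overline hG$ is the boundary function of some $Y\in\mathbf H^1$. For almost every $\zeta=ix$ with $\pm x>0$ this means that
\[
\zeta^\gamma\,Y(\zeta)\prod_{n\le p}(\mu_n-1/\zeta)=e^{\pm i\pi\gamma}G(\zeta).
\]
A holomorphic function with nontangential limit zero on a set of positive measure vanishes identically. Hence both identities hold on the whole half-plane, and $\sin(\pi\gamma)G=0$. This forces $H=1/2$.

By (\ref{sde}), the conditional means $y_n(t)=\mathbb E(X_t^{(n)}\mid\mathcal F_0)$, $1\le n\le p$, now solve $y_n'=y_{n-1}'-\lambda_ny_n$ with $y_0=0$. Every solution of this system tends to zero. If a solution has $y_p\equiv0$, then $y_{p-1}$ is constant and hence zero, and in the same way all its coordinates vanish. Therefore the variables $\mathbb E(X_t^{(p)}\mid\mathcal F_0)$, $t\ge0$, span the same space as $X_0^{(1)},\dots,X_0^{(p)}$. These are then $\mathcal G_0$-measurable, and Theorem 2 gives $\{1,\dots,p\}\subset\Lambda$. Since $p\in\Lambda$ was arbitrary and $\Lambda\ne\mathbb N$, we have $\Lambda=\{1,\dots,N\}$.
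\end{proof}

\section{Conclusions}

For admissible rates, the series $I(\Lambda)$ decides whether a family of iterates observed at one instant determines the past of the fractional Brownian motion. Apart from the finite Brownian systems $\{1,\dots,N\}$, it also decides whether the family is Markov. For regular rates the size of the series gives the conditional variance of each omitted iterate up to constants.

We have not proved the variance estimate for irregular rates. Nor have we proved the criterion for irregular rates that tend to zero, such as a general sequence $\lambda_n\asymp n^{\alpha}$ with $-1<\alpha<0$. The latter would follow by the same argument if Proposition 2 held without its monotonicity hypothesis.

\section{References}

\begin{enumerate}
\item Anderson, J. M. \& Binmore, K. G. ``Closure theorems with applications to entire functions with gaps'', \textit{Trans. Amer. Math. Soc.} 161, 381-400, 1971.
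\item Arratia, A., Caba\~na, A. \& Caba\~na, E. ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT} 40(2), 267-302, 2016.
\item Beckner, W. ``Pitt's inequality and the uncertainty principle'', \textit{Proc. Amer. Math. Soc.} 123, 1897-1905, 1995.
\item Carmona, P. \& Coutin, L. ``Fractional Brownian motion and the Markov property'', \textit{Electron. Commun. Probab.} 3, 95-107, 1998.
\item Cheridito, P., Kawaguchi, H. \& Maejima, M. ``Fractional Ornstein-Uhlenbeck processes'', \textit{Electron. J. Probab.} 8(3), 1-14, 2003.
\item Dym, H. \& McKean, H. P. ``Gaussian Processes, Function Theory, and the Inverse Spectral Problem'', Academic Press, 1976.
\item Fuchs, W. H. J. ``On the closure of $\{e^{-t}t^{a_\nu}\}$'', \textit{Proc. Cambridge Philos. Soc.} 42, 91-105, 1946.
\item Garnett, J. B. ``Bounded Analytic Functions'', Academic Press, 1981.
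\item Horv\'ath, \'A. P. ``M\"untz-type theorems on the half-line with weights'', arXiv:1009.5777, 2010.
\item Kalemkerian, J. ``Fractional iterated Ornstein-Uhlenbeck Processes'', arXiv:1709.07143, 2017.
\item Kalemkerian, J. ``Modelling and parameter estimation for discretely observed fractional iterated Ornstein-Uhlenbeck processes'', arXiv:2004.10369, 2020.
\item Kalemkerian, J. ``Parameter estimation for the FOU(p) process with the same lambda'', arXiv:2202.00642, 2022.
\item Karlin, S. ``Total Positivity'', Stanford University Press, 1968.
\item Malliavin, P. ``Sur quelques proc\'ed\'es d'extrapolation'', \textit{Acta Math.} 93, 179-255, 1955.
\item Smith, P. W. ``An improvement theorem for Descartes systems'', \textit{Proc. Amer. Math. Soc.} 70, 26-30, 1978.
\end{enumerate}

\end{document}
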